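\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{supplemma}{Lemma}
\renewcommand{\thesupplemma}{S\arabic{supplemma}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}
\newcommand{\cH}{\mathcal H}
\newcommand{\cU}{\mathcal U}
\newcommand{\cV}{\mathcal V}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cA}{\mathcal A}
\newcommand{\cK}{\mathcal K}
\newcommand{\cE}{\mathcal E}
\newcommand{\cX}{\mathcal X}
\newcommand{\eps}{\varepsilon}
\newcommand{\ein}{\varepsilon_{\rm in}}

\begin{document}

\title{Dual Stability and Expansion Complexity of\\
Certified Subspace Optimization for Bayesian ISAC Design}
\author{Claude}
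\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Certified subspace optimization lowers the cost of Bayesian integrated sensing
and communication (ISAC) design by adding one transmit direction at a time.
Each expansion is known to decrease the Bayesian Cram\'er--Rao bound (BCRB) when
the restricted solve is exact and a strict communication-power margin exists.
The size of the decrease has not been bounded. In this paper, quantitative
guarantees are derived for the unmodified method. They involve a ratio $\omega$
between the information supplied by one full-power beam and the information of
a feasible design. Under the margin, near-optimal dual multipliers are shown to
be stable. An expansion after a sufficiently accurate solve then decreases the
BCRB by at least an explicit multiple of the squared dual violation. The margin
is subsequently removed. For $K$ users, a relative certificate target $\eps$, and
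an inner tolerance below a constant times $\eps^2/\omega^2$, every
$O(K\log^3(2\omega/\eps))$ consecutive expansions give a relative decrease of
order $\eps^2/\omega^2$. At most $O(K\omega^2(1/\eps+\log\omega))$ expansions
occur. The array size, target count, channels, and quality-of-service
requirements enter these two bounds only through $\omega$. Over general positive
information maps with bounded $\omega$, the order $K/\eps$ is attained and the
quadratic inner tolerance is necessary.
\end{abstract}

\section{Introduction}

\IEEEPARstart{I}{n} integrated sensing and communication (ISAC), one transmitted
signal serves users and probes targets~\cite{Liu22}. When the targets are
described by a posterior distribution, the transmit covariance can be chosen to
minimize the Bayesian Cram\'er--Rao bound (BCRB) under power and
signal-to-interference-plus-noise ratio (SINR) constraints. For $K$ users and
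$N_t$ antennas, this is a semidefinite program (SDP) with $K+1$ covariance blocks
of order $N_t$. An optimal design needs few beams~\cite{AY}, but their directions
are not known in advance.

A certified search for these directions was proposed by Zhao, Zhao, Wang, Shi,
and Liu~\cite{ZZWSL}. The SDP is solved on a subspace containing the user
channels, and a most negative eigenvector of the dual slacks is appended until a
full-space gap bound meets the target. Their main theorem assumes that the users
can be served with less than the full power budget. It states that the
restricted dual optimum is unique and that an expansion after an exact solve
strictly lowers the BCRB~\cite[Thm.~2]{ZZWSL}. This extends a uniqueness result
for minimum-power beamforming~\cite{HP}. No size is given for the decrease, and
the number of expansions is bounded only by the number of omitted antenna
dimensions~\cite[Cor.~2]{ZZWSL}. For a linear illumination objective, a related
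enrichment method is proved to converge in~\cite{LiuLi}.

Rates are available for other eigenvector-based methods. Conditional gradient
methods need $O(1/\eps)$ eigenvectors when only the trace is
constrained~\cite{Hazan,Jaggi}, and faster variants exist on that
domain~\cite{Garber}. Additional affine constraints can be handled by smoothing
in $O(1/\eps^2)$ iterations~\cite{YFLC}. Spectral bundle methods~\cite{HR} need
$O(1/\eps^3)$ iterations, which improves to $O(1/\eps)$ or to a linear rate under
strict complementarity and suitable parameters~\cite{DG}. The constants of these
constrained methods depend on dual solutions or dual level sets. Such quantities
are not controlled when the power margin is small. Global convergence and local
superlinear rates have been obtained for greedy subspace methods in eigenvalue
optimization~\cite{KMMM}.

The central question is whether expansion makes progress at a rate that does not
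depend on the conditioning of the communication constraints. A single expansion
cannot do so, as shown in Section~\ref{sec:tight}. Progress is therefore measured
over blocks of expansions. The SINR multipliers change the dual slacks only on
the channel span. Outside that span, each selected eigenvector solves a shifted
linear system whose right-hand side lies in a $K$-dimensional space. Many new
directions can then be generated only if the sensing dual variable moves, and
this movement is paid for by a lower BCRB. The directions are counted by a
determinant argument adapted from greedy reduced bases~\cite{DPW}. The
approximation of resolvents by few vectors is a familiar consequence of
displacement structure~\cite{BT}. Table~\ref{tab:compare} compares the resulting
guarantees.

\begin{table}[!t]
\centering
\caption{Guarantees for certificate-driven expansion. The symbols are defined in
Sections~\ref{sec:model}--\ref{sec:bounds}.}
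\label{tab:compare}
\begin{tabular}{llll}
\toprule
Result & Power margin & Restricted solves & Guarantee\\
\midrule
\cite[Thm.~2]{ZZWSL} & required & exact & unique multipliers, strict decrease\\
\cite[Cor.~2]{ZZWSL} & not required & $\ein<\eps$ & at most $N_t-\dim\cU_0$ expansions\\
Theorem~\ref{thm:stable} & required & relative gap below $(\delta/\Theta p)^2$ & stable multipliers, decrease at least $\delta^2/(\Theta^2p)$\\
Theorem~\ref{thm:count} & not required & $\ein\le c_0\eps^2/\omega^2$ & $O(K\omega^2(1/\eps+\log\omega))$ expansions\\
Theorem~\ref{thm:tight} & holds & exact & $\Omega(K/\eps)$ expansions on instances with $\omega=2$\\
\bottomrule
\end{tabular}
\end{table}

The contributions are as follows.
\begin{itemize}
\item Under a strict power margin, dual uniqueness is strengthened to a stability
bound with an explicit constant. A quadratic lower bound on the decrease per
expansion follows, also for sufficiently accurate inexact solves. Both parts
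of~\cite[Thm.~2]{ZZWSL} are recovered at zero gap.
\item Without any margin, and with a quadratic inner tolerance, a guaranteed
decrease is established over blocks of nearly $K$ expansions. For a bounded
information ratio $\omega$, the total number of expansions is $O(K/\eps)$.
\item Under the margin, a weaker bound is given that involves neither $\omega$
nor $N_t$ and needs only a linear inner tolerance.
\item For general positive information maps, the order $K/\eps$ and the quadratic
inner tolerance are shown to be optimal for this method.
\end{itemize}

\emph{Notation.} $\|\cdot\|$ is the Euclidean or spectral norm. For a positive
semidefinite (PSD) matrix $A$, write $\|L\|_A^2=\tr(L^HAL)$, and let $\dist_A$ be
the corresponding distance. A matrix is PSD on a subspace if its quadratic form
is nonnegative there. Its compression is its restriction to the subspace
followed by orthogonal projection. Constants hidden by $O(\cdot)$ are absolute.

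The problem and the method are stated in Section~\ref{sec:model}. Single
expansions are analyzed in Section~\ref{sec:stable}, and sequences of expansions
in Section~\ref{sec:bounds}. Section~\ref{sec:tight} gives worst-case instances.
Sections~\ref{sec:scope} and~\ref{sec:conclusion} contain the discussion and
conclusion. The longer proofs are collected in the supplement.

\section{Problem Formulation and Expansion Method}\label{sec:model}

\subsection{Full-Space BCRB Design}

A design consists of PSD blocks $Q_i\in\mathbb C^{N_t\times N_t}$ indexed by
$i\in\{1,\ldots,K,s\}$, where $K\ge1$ and $Q_s$ is the probing block. Let
$Q=\sum_iQ_i$. The Bayesian information matrix and the BCRB are
\[
J(Q)=J_0+\cJ(Q),\qquad f(Q)=\tr\bigl(EJ(Q)^{-1}E^T\bigr).
\]
Here $J_0\succeq0$ is the prior information. The linear map $\cJ$ takes real
symmetric values and is \emph{positive}, meaning that it maps PSD matrices to PSD
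matrices. The matrix $E$ selects $M\ge1$ parameters of interest. The uniform
linear array (ULA) model of~\cite{ZZWSL} is a special case with $M$ angles and
$2M$ gain coordinates.

User $k$ has channel $h_k$, noise power $\sigma_k^2>0$, and SINR target
$\gamma_k>0$. The power budget $P$ and the noise powers are normalized to one by
replacing $(Q_i,h_k,\cJ)$ with $(Q_i/P,\sqrt P h_k/\sigma_k,P\cJ)$. Put
$C_{k,k}=h_kh_k^H/\gamma_k$ and $C_{k,i}=-h_kh_k^H$ for $i\ne k$. The design
problem is
\begin{equation}\label{eq:problem}
p^\star=\min\Bigl\{f(Q):\ Q_i\succeq0,\quad
c_k:=\sum_i\tr(C_{k,i}Q_i)-1\ge0\ \ \forall k,\quad \tr Q\le1\Bigr\}.
\end{equation}
The following condition from~\cite{ZZWSL} is assumed throughout.

\begin{assumption}[Information regularity]
Problem~\eqref{eq:problem} is feasible, and $J(Q)\succ0$ for every feasible design.
\end{assumption}

Let $\cH=\spn\{h_1,\ldots,h_K\}$, and let $\Pi$ be the orthogonal projector onto
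$\cH^\perp$. For a subspace $\cU\supseteq\cH$, let $p_\cU>0$ be the optimal value
when all blocks are supported on $\cU$. Projection onto $\cH$ preserves every
$c_k$ and does not increase the power. The least power $\rho\in(0,1]$ that meets
the SINR constraints is therefore the same on all such subspaces. The
\emph{strict power margin} is the condition $\rho<1$.

User blocks can be made rank one~\cite[Cor.~1]{ZZWSL}. Set
$w_k=Q_kh_k/(h_k^HQ_kh_k)^{1/2}$ and move the PSD remainder $Q_k-w_kw_k^H$ to
$Q_s$. This preserves $Q$, every $c_k$, and the support, and it gives
$h_k^Hw_k>0$.

\subsection{Dual Variables and Certified Expansion}

A \emph{dual triple} $(Y,\mu,\nu)$ consists of real multipliers satisfying
\[
Y=\begin{bmatrix}Y_J&-\Xi\\-\Xi^T&Y_Z\end{bmatrix}\succeq0,\qquad
Y_Z\preceq I,\qquad \mu\ge0,\qquad\nu\ge0.
\]
They correspond to the Schur epigraph, SINR, and power constraints. The
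sensitivity matrix, slacks, and dual value are
\begin{equation}\label{eq:dual}
T=\cJ^*(Y_J)\succeq0,\qquad G_i=\nu I-T-\sum_k\mu_kC_{k,i},\qquad
d=2\tr(E\Xi)-\tr(Y_JJ_0)+\mathbf1^T\mu-\nu .
\end{equation}
The triple is \emph{$\cU$-feasible} if every $G_i$ is PSD on $\cU$. Its
\emph{violation} is $\delta=\max_i[-\lambda_{\min}(G_i)]_+$. For such a triple,
weak duality gives
\begin{equation}\label{eq:weak}
d\le p_\cU,\qquad d-\delta\le p^\star ,
\end{equation}
see~\cite[Thm.~1]{ZZWSL} or~\eqref{eq:identity} below. The scalar repair
in~\cite{ZZWSL} raises $\nu$ until the triple is $\cU$-feasible. It does not
change the eigenvectors of the slacks, so only repaired triples are considered.

In this notation, Algorithm~1 of~\cite{ZZWSL} starts from a subspace
$\cU_0\supseteq\cH$ and tolerances $0<\ein<\eps<1$. On $\cU_\ell$, an inner solver
returns a feasible design with objective upper bound $F_\ell$ and a
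$\cU_\ell$-feasible triple. The method proceeds as follows.
\begin{enumerate}
\item If $F_\ell-d_\ell+\delta_\ell\le\eps F_\ell$, the design is returned.
\item Otherwise, if $F_\ell-d_\ell>\ein F_\ell$, the inner solve is continued.
\item Otherwise, \emph{expansion $\ell$} takes place. A unit eigenvector $v_\ell$
of a slack with eigenvalue $-\delta_\ell$ is chosen, and
$\cU_{\ell+1}=\cU_\ell+\spn\{v_\ell\}$.
\end{enumerate}
Write $p_\ell=p_{\cU_\ell}$. If $\ein\le\eps/2$, then $F_\ell\ge p_\ell$ shows that
every expansion satisfies
\begin{equation}\label{eq:trigger}
p_\ell-d_\ell\le\ein p_\ell,\qquad \delta_\ell>\eps p_\ell/2 .
\end{equation}

\subsection{Information Ratio}

All subspaces below contain $\cU_0$. An \emph{information ratio} is a number
$\omega\ge1$ such that
\begin{equation}\label{eq:omega}
\cJ(vv^H)\preceq\omega J(Q)\qquad\text{for all unit $v$ and all feasible designs
with $f(Q)\le p_0$.}
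\end{equation}
A finite $\omega$ exists by compactness. If $J_0\succ0$, any $\omega\ge1$ with
$\cJ(vv^H)\preceq\omega J_0$ for all unit $v$ can be used. This choice involves no
communication data. The next lemma shows that the sensing part of the dual is
controlled by the gap alone.

\begin{lemma}[Sensing stability]\label{lem:sensing}
Let a $\cU$-feasible triple have $d\ge0$, and let a feasible design on $\cU$ have
$f=f(Q)\le p_0$. Put $\Delta=f-d$, $X=J(Q)^{-1}E^T$, and $T_Q=\cJ^*(XX^T)$. Then
\begin{gather}
0\le\sum_i\tr(G_iQ_i)\le\nu-\mathbf1^T\mu-\tr(TQ)\le\Delta,\qquad
\nu-\mathbf1^T\mu\le4f,\label{eq:comp}\\
\|T-T_Q\|\le3\omega\sqrt{f\Delta},\qquad \delta\le\|T\|\le4\omega f.\label{eq:sens}
\end{gather}
If $\Delta=0$, then $Y_J=XX^T$, $\Xi=X$, and $Y_Z=I$.
\end{lemma}
\begin{IEEEproof}
See Supplementary Section~\ref{sup:stable}.
\end{IEEEproof}

\section{Dual Stability and Improvement per Expansion}\label{sec:stable}

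The SINR and power multipliers are controlled next. For $\rho<1$, define
\[
S=\max_k\frac{\|h_k\|^2}{\min\{1,\gamma_k\}},\qquad
\Theta=\frac{100\,\omega S^2}{1-\sqrt\rho}.
\]
In normalized units, $\|h_k\|^2$ is the full-power signal-to-noise ratio of user
$k$. Feasibility implies $S\ge1$.

\begin{theorem}[Dual stability and quadratic improvement]\label{thm:stable}
Suppose $\rho<1$. Let $p=p_\cU$ and $0\le\eta\le1$.
\begin{enumerate}
\item[(i)] Any two $\cU$-feasible triples with values at least $(1-\eta)p$ satisfy
\[
\max\Bigl\{|\nu-\nu'|+\|\mu-\mu'\|_1,\ \max_i\|G_i-G_i'\|\Bigr\}\le\Theta p\sqrt\eta .
\]
The optimal triple exists and is unique.
\item[(ii)] Let a $\cU$-feasible triple have value at least $(1-\eta)p$ and
violation $\delta>\Theta p\sqrt\eta$. Let $\cU_+=\cU+\spn\{v\}$, where $v$ is a unit
eigenvector of a slack with eigenvalue $-\delta$. Then
\[
p_\cU-p_{\cU_+}\ge\frac{\delta^2}{\Theta^2p_\cU}.
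\]
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
For (i), the slack differences are first tested on the optimal beams. The
diagonally dominant SINR matrix used in~\cite{ZZWSL} then determines $\mu-\mu'$
from $\nu-\nu'$ up to a small error. A second test pairs the optimal beams with
the minimum-power beams and bounds $\nu-\nu'$. The details are given in
Supplementary Section~\ref{sup:stable}.

For (ii), the optimal triple for $\cU_+$ is $\cU$-feasible, and its slacks $G_i'$
are PSD on $\cU_+$. Apply (i) with $\eta'=\max\{\eta,1-p_{\cU_+}/p\}$. For the
selected block,
\[
\Theta p\sqrt\eta<\delta\le v^H(G_i'-G_i)v\le\Theta p\sqrt{\eta'} .
\]
Hence $\eta'>\eta$, so $1-p_{\cU_+}/p=\eta'\ge(\delta/\Theta p)^2$.
\end{IEEEproof}

The case $\eta=0$ contains~\cite[Thm.~2]{ZZWSL}. Together with~\eqref{eq:weak},
part (ii) places the true loss $p_\cU-p^\star$ between $\delta^2/(\Theta^2p)$ and
$\delta+\eta p$. The lower estimate deteriorates at high signal-to-noise ratio
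and at a small margin. Both effects are removed in the next section.

\section{Expansion Bounds without a Power Margin}\label{sec:bounds}

\subsection{Counting Directions}

Expansions can be counted without estimating $\mu$ or $\nu$. Only the movement
of the sensitivity matrix $T_\ell$ is needed.

\begin{lemma}[Counting expansions]\label{lem:count}
Let $\cE$ be a finite set of expansions with $\delta_\ell\ge\delta>0$ and
$\|T_\ell\|\le\Lambda$. Put $\kappa=\delta/20000$.
\begin{enumerate}
\item[(a)] Suppose $\|T_\ell-T_j\|\le\kappa$ for some $j\in\cE$ and all
$\ell\in\cE$. Then $|\cE|\le1+4Km^3$, where $m=\lceil\log_2(2\Lambda/\kappa)\rceil$.
\item[(b)] Suppose $\sum_a\|T_{j_{a+1}}-T_{j_a}\|^2\le V$ for every sequence
$j_1<j_2<\cdots$ in $\cE$ whose summands all exceed $\kappa^2$. Then
\[
|\cE|\le1+\pi K\Lambda/\kappa+15KV/\kappa^2 .
\]
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
See Supplementary Section~\ref{sup:count}.
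\end{IEEEproof}

\subsection{Block Improvement and Total Complexity}

Lemmas~\ref{lem:sensing} and~\ref{lem:count} give the main result. Neither a
margin nor the existence of an optimal dual triple is assumed.

\begin{theorem}[Margin-free improvement and complexity]\label{thm:count}
There are absolute constants $c_0,C_0>0$ such that every run with
$\ein\le c_0\eps^2/\omega^2$ has the following properties.
\begin{enumerate}
\item[(i)] If expansions $j,\ldots,j+L-1$ take place and
$L\ge C_0K\log^3(2\omega/\eps)$, then
\[
p_{j+L}\le(1-c_0\eps^2/\omega^2)\,p_j .
\]
\item[(ii)] The total number of expansions is at most
$C_0K\omega^2(1/\eps+\log\omega)$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
Take $c_0=10^{-12}$. For expansions $j\le\ell$, an optimal design on $\cU_j$ is
supported on both subspaces. Apply~\eqref{eq:sens} to this design and to both
triples. By~\eqref{eq:trigger},
\begin{equation}\label{eq:move}
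\|T_j-T_\ell\|^2\le36\omega^2p_j\,(p_j-p_\ell+\ein p_j).
\end{equation}
An optimal design on $\cU_\ell$ likewise gives
$\delta_\ell\le\|T_\ell\|\le4\omega p_\ell$.

For (i), suppose that the stated decrease fails. Then $p_\ell\ge p_j/2$ throughout
the block, so $\delta_\ell>\delta:=\eps p_j/4$. By~\eqref{eq:move},
$\|T_j-T_\ell\|^2\le72c_0\eps^2p_j^2\le\kappa^2$. Lemma~\ref{lem:count}(a) with
$\Lambda=4\omega p_j$ gives $L=O(K\log^3(2\omega/\eps))$. This is a contradiction
when $C_0$ is large enough.

For (ii), consider the levels $\delta=2^i\eps p^\star/2$, $i\ge0$.
By~\eqref{eq:trigger}, each expansion satisfies $\delta<\delta_\ell\le2\delta$ at one
level. Fix a nonempty level, and let $\bar p$ be the value $p_\ell$ at its first
expansion. From~\eqref{eq:weak} and~\eqref{eq:trigger},
\[
\bar p\le4\delta/\eps,\qquad \bar p-p^\star\le4\delta .
\]
The first inequality gives $36\omega^2\ein\bar p^2\le576c_0\delta^2\le\kappa^2/2$.
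For two expansions $j<\ell$ at this level with $\|T_j-T_\ell\|>\kappa$,
\eqref{eq:move} therefore implies
\[
\|T_j-T_\ell\|^2\le72\omega^2\bar p\,(p_j-p_\ell).
\]
The right-hand sides telescope. Lemma~\ref{lem:count}(b) applies with
$V=288\omega^2\bar p\delta$ and $\Lambda=4\omega\bar p$. Since
$\delta<4\omega\bar p$, the level contains $O(K\omega^2\bar p/\delta)$ expansions.

It remains to sum over the levels. Let $Q^0$ be optimal on $\cU_0$.
By~\eqref{eq:omega}, every feasible $Q$ has $J(Q)\preceq(1+\omega)J(Q^0)$, so
$p_0\le(1+\omega)p^\star$. Moreover,
$\bar p/\delta\le p^\star/\delta+\min\{4,p_0/\delta\}$. The first terms sum to
$4/\eps$, and the second terms sum to $O(1+\log((1+\omega)/\eps))$. This proves (ii).
\end{IEEEproof}

\begin{remark}[Other communication constraints]
The proof uses the SINR structure only through $\Pi C_{k,i}=0$.
Theorem~\ref{thm:count} therefore holds for any finite family of affine
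constraints whose Hermitian coefficients have ranges in a nonzero subspace
$\cH\subseteq\cU_0$, with $K$ replaced by $\dim\cH$. Probing cancellation at the
users and interference limits are included. The number of constraints does not
enter the bounds.
\end{remark}

\subsection{A Bound without the Information Ratio}

In the ULA model, $\omega$ can grow with the array. The following bound avoids it
at the cost of an exponent $d_J=\dim\operatorname{range}(\cJ)$. In that model,
$d_J\le(7M^2+M)/2$ for every $N_t$~\cite{AY,ZZWSL}.

\begin{proposition}[Array-independent termination]\label{prop:free}
Suppose $\rho<1$ and $\ein\le\eps/2$. For an absolute constant $C_1$, the number of
expansions is at most
\[
K\Bigl(\frac{C_1}{\eps(1-\rho)}\Bigr)^{d_J+1}.
\]
\end{proposition}
\begin{IEEEproof}
See Supplementary Section~\ref{sup:count}.
\end{IEEEproof}

The choice $\ein=\eps/10$ used in the experiments of~\cite{ZZWSL} is covered by
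this proposition.

\section{Worst-Case Instances}\label{sec:tight}

The upper bounds are now compared with explicit runs. The \emph{Fisher
initializer} of~\cite{ZZWSL} with one sensing direction is used in the first
example. It adds to $\cH$ a top eigenvector of the compression of $T_Q$ to
$\cH^\perp$, evaluated at $Q=I/N_t$. Both examples have $J_0=I$ and a general
positive information map.

\begin{theorem}[Tightness]\label{thm:tight}
\leavevmode
\begin{enumerate}
\item[(i)] For all integers $K,n\ge1$, there is an instance with $N_t=K+(K+3)n$,
$\rho\le1/2$, and $\omega=2$ that has the following property. For every
$\eps\le1/(1200n)$, the method with exact solves and the Fisher initializer
performs $(K+3)n-1$ expansions, however ties are resolved. It thus fills the
antenna space, although an optimal covariance of rank at most $K+1$ exists. The
instance can be chosen so that the first $K$ expansions together decrease the
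BCRB by an arbitrarily small fraction.
\item[(ii)] For every $N_t\ge2$, there is an instance with $K=1$, $\rho=1/2$, and
$\omega=2$ that has the following property. Whenever $\eps^2\le\ein<\eps$, some valid
sequence of inner-solver outputs produces $N_t-1$ expansions from $\cU_0=\cH$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
See Supplementary Section~\ref{sup:tight}.
\end{IEEEproof}

For $\eps\le1/1200$, the choice $n=\lfloor1/(1200\eps)\rfloor$ gives at least
$K/(2400\eps)$ expansions. The worst-case count at $\omega=2$ is therefore of exact
order $K/\eps$. The last claim in (i) shows that the block length in
Theorem~\ref{thm:count}(i) must exceed $K$. It also shows that the constant in
Theorem~\ref{thm:stable}(ii) cannot depend on $\omega$ and the margin alone. By (ii),
the inner tolerance in Theorem~\ref{thm:count} cannot be relaxed to $\eps^2$.

\section{Discussion and Scope}\label{sec:scope}

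The results bound the number of expansions. A certified design is returned
provided that the inner solver reaches its tolerance on each subspace.
Eigenvectors are assumed exact, and the information map is treated as given.
The constants are conservative. The bounds describe worst-case scaling and do
not predict the small dimensions observed in~\cite{ZZWSL}. No numerical
experiments are reported here.

The upper bounds apply to the ULA model. The instances of
Theorem~\ref{thm:tight} are not claimed to arise from a ULA posterior, and their
number of nuisance parameters grows with the length of the run. Faster rates for
a fixed number of parameters are therefore not excluded. Tightness is not
claimed for the dependence on $\omega$, for the logarithmic factors in the block
length, or for Proposition~\ref{prop:free}.

\section{Conclusion}\label{sec:conclusion}

Quantitative guarantees were derived for certified subspace expansion in
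Bayesian ISAC design. Under a strict power margin, the dual multipliers are
stable, and a sufficiently accurate solve is followed by a decrease that is
quadratic in the violation. With a quadratic inner tolerance and a bounded
information ratio, $O(K/\eps)$ expansions suffice without any margin. This order
is attained within the class of positive information maps.

\begin{thebibliography}{99}
\bibitem{Liu22} F. Liu \emph{et al.}, ``Integrated sensing and communications:
Toward dual-functional wireless networks for 6G and beyond,'' \emph{IEEE J. Sel.
Areas Commun.}, vol.~40, no.~6, 2022.
\bibitem{AY} K. M. Attiah and W. Yu, ``How many simultaneous beamformers are
needed for integrated sensing and communications?'' arXiv preprint, 2025.
\bibitem{ZZWSL} Z. Zhao, C.-J. Zhao, Z. Wang, Q. Shi, and Y. Liu, ``Certified
dynamic subspace optimization for Bayesian ISAC design,'' arXiv:2611.16624, 2026.
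\bibitem{HP} Y. Huang and D. P. Palomar, ``A dual perspective on separable
semidefinite programming with applications to optimal downlink beamforming,''
\emph{IEEE Trans. Signal Process.}, vol.~58, no.~8, 2010.
\bibitem{LiuLi} H. Liu and Q. Li, ``CAPA beamforming for extended-target ISAC:
Finite-rank solution structure and adaptive electromagnetic-mode enrichment,''
arXiv:2610.15302, 2026.
\bibitem{Hazan} E. Hazan, ``Sparse approximate solutions to semidefinite
programs,'' in \emph{Proc. LATIN}, 2008.
\bibitem{Jaggi} M. Jaggi, ``Convex optimization without projection steps,''
arXiv:1108.1170, 2011.
\bibitem{Garber} D. Garber, ``Linear convergence of a Frank--Wolfe-type method over
the spectrahedron without strict complementarity,'' arXiv:2608.09569, 2026.
\bibitem{YFLC} A. Yurtsever, O. Fercoq, F. Locatello, and V. Cevher, ``A
conditional gradient framework for composite convex minimization with
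applications to semidefinite programming,'' arXiv:1804.08544, 2018.
\bibitem{HR} C. Helmberg and F. Rendl, ``A spectral bundle method for semidefinite
programming,'' \emph{SIAM J. Optim.}, vol.~10, no.~3, 2000.
\bibitem{DG} L. Ding and B. Grimmer, ``Revisiting spectral bundle methods:
Primal-dual (sub)linear convergence rates,'' arXiv:2008.07067, 2020.
\bibitem{KMMM} F. Kangal, K. Meerbergen, E. Mengi, and W. Michiels, ``A subspace
method for large scale eigenvalue optimization,'' arXiv:1508.04214, 2015.
\bibitem{DPW} R. DeVore, G. Petrova, and P. Wojtaszczyk, ``Greedy algorithms for
reduced bases in Banach spaces,'' arXiv:1204.2290, 2012.
\bibitem{BT} B. Beckermann and A. Townsend, ``On the singular values of matrices
with displacement structure,'' \emph{SIAM J. Matrix Anal. Appl.}, vol.~38, no.~4,
2017.
\bibitem{WES} A. Wiesel, Y. C. Eldar, and S. Shamai, ``Linear precoding via conic
optimization for fixed MIMO receivers,'' \emph{IEEE Trans. Signal Process.},
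vol.~54, no.~1, 2006.
\end{thebibliography}

\clearpage
\begin{center}{\Large\textbf{Supplementary Material}}\end{center}
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\thesectiondis}{S\arabic{section}.}
\renewcommand{\theequation}{S\arabic{equation}}

The remaining proofs are given below. Symbols introduced in one section are
local to that section.

\section{Stability of the Dual Variables}\label{sup:stable}

\subsection{Proof of Lemma~\ref{lem:sensing}}

Replacing $Y_Z$ by $I$ keeps $Y$ PSD, so $Y_J=\Xi\Xi^T+\Xi_1\Xi_1^T$ for a real
matrix $\Xi_1$. Put $L=[\Xi,\Xi_1]$ and $L_Q=[X,0]$. For every feasible design,
expanding~\eqref{eq:dual} gives
\begin{equation}\label{eq:identity}
\begin{aligned}
f-d&=\|L-L_Q\|_{J(Q)}^2+\Delta',\\
\Delta'&:=\nu-\mathbf1^T\mu-\tr(TQ)=\sum_i\tr(G_iQ_i)+\sum_k\mu_kc_k+\nu(1-\tr Q).
\end{aligned}
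\end{equation}
In general $\Delta'\ge-\delta$. For a design on $\cU$, every term in the last
expression is nonnegative. This proves~\eqref{eq:weak} and the first chain
in~\eqref{eq:comp}. Since $\|L_Q\|_{J(Q)}^2=f$, $J_0\succeq0$, and $\Delta\le f$,
\[
\nu-\mathbf1^T\mu\le\|L\|_{J(Q)}^2+\Delta'
\le\bigl(\sqrt f+\sqrt{\Delta-\Delta'}\bigr)^2+\Delta'\le4f .
\]

For a unit vector $v$, we have $v^HTv=\|L\|_{\cJ(vv^H)}^2$, and the same identity
relates $T_Q$ to $L_Q$. By~\eqref{eq:omega} and the triangle inequality,
\[
\sqrt{v^HT_Qv}\le\sqrt{\omega f},\qquad
\bigl|\sqrt{v^HTv}-\sqrt{v^HT_Qv}\bigr|\le\sqrt{\omega\Delta}.
\]
The bounds on $\|T-T_Q\|$ and $\|T\|$ follow. The matrix $G_i+T$ is block diagonal
with respect to $\cH\oplus\cH^\perp$. It is PSD on $\cH\subseteq\cU$ and equals
$\nu I$ on $\cH^\perp$. Thus $G_i\succeq-T$ and $\delta\le\|T\|$.

If $\Delta=0$, then $L=L_Q$, so $\Xi=X$ and $Y_J=XX^T$. Since $X$ has full column
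rank, $Y\succeq0$ forces $Y_Z\succeq I$. Hence $Y_Z=I$.

\subsection{Proof of Theorem~\ref{thm:stable}(i)}

Scale a minimum-power design by a factor slightly above one, and add a small
multiple of the identity on $\cU$ to each block. All constraints become strict.
By Slater's condition, a $\cU$-feasible triple with value $p$ exists.

Fix an optimal design on $\cU$ with user beams $w_i$. Let $u_i\in\cH$ be
minimum-power beams, so that $\sum_i\|u_i\|^2=\rho$ and no probing is used. Both
families are chosen with $h_k^Hw_k>0$ and $h_k^Hu_k>0$. Sums over $i$ now range
over the users. Put
\[
t=\omega p\sqrt\eta,\qquad a=\nu-\nu',\qquad b=\mu-\mu'.
\]
Lemma~\ref{lem:sensing} gives $\|T-T'\|\le6t$. It also gives
$\sum_iw_i^HG_iw_i\le\eta p\le t$ for either triple, and $|a-\mathbf1^Tb|\le7t$.

Define $A_{ki}=w_i^HC_{k,i}w_i$ and $\lambda_i=\|w_i\|^2$. The off-diagonal entries
of $A$ are nonpositive, and SINR feasibility gives $A\mathbf1\ge\mathbf1$. The Neumann
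series shows that $A^{-1}$ exists and is entrywise nonnegative. Thus
$A^{-1}\mathbf1\le\mathbf1$, and $A^{-T}$ does not increase the $\ell_1$ norm.
In particular, $q=A^{-T}\lambda$ satisfies $q\ge0$ and $\mathbf1^Tq\le1$. Since
\[
(a\lambda-A^Tb)_i=w_i^H(G_i-G_i'+T-T')w_i ,
\]
we obtain
\begin{equation}\label{eq:first}
\|b-aq\|_1\le8t,\qquad |a|(1-\mathbf1^Tq)\le15t .
\end{equation}

The second test uses the cone form of the SINR constraints~\cite{WES}. Define
\[
\beta_k=\Re\sum_iu_i^HC_{k,i}w_i,\qquad
x_k^2=\sum_{i\ne k}|h_k^Hu_i|^2,\qquad y_k^2=\sum_{i\ne k}|h_k^Hw_i|^2 .
\]
The term $i=k$ in $\beta_k$ is at most $S$. By feasibility of both designs, it is
at least $\sqrt{(1+x_k^2)(1+y_k^2)}\ge1+x_ky_k$. The other terms have a sum of
modulus at most $x_ky_k$. Hence $1\le\beta_k\le2S$.

For either triple, $T\succeq0$ and~\eqref{eq:comp} give
\begin{equation}\label{eq:minpower}
0\le\sum_iu_i^HG_iu_i\le\nu\rho-\mathbf1^T\mu\le4p .
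\end{equation}
The slacks are PSD on $\cU$, so the Cauchy--Schwarz inequality gives
$|\sum_iu_i^HG_iw_i|\le2p\sqrt\eta\le2t$. Let $\phi=\Re\sum_iu_i^Hw_i\le\sqrt\rho$. Then
\[
a\phi-\beta^Tb=\Re\sum_iu_i^H(G_i-G_i'+T-T')w_i
\]
has modulus at most $10t$. With~\eqref{eq:first}, this yields
\[
|a|(\mathbf1^Tq-\sqrt\rho)\le|a|\,|\beta^Tq-\phi|\le10t+16St .
\]
Adding the second inequality in~\eqref{eq:first} gives
\[
|a|\le\frac{41St}{1-\sqrt\rho},\qquad \|b\|_1\le|a|+8t\le\frac{49St}{1-\sqrt\rho}.
\]
Finally, $\|G_i-G_i'\|\le|a|+6t+S\|b\|_1$ for every block, including the probing
block. The stated bound follows. At $\eta=0$, it gives uniqueness of $(\mu,\nu)$,
and Lemma~\ref{lem:sensing} gives uniqueness of $Y$.

\section{Counting Expansions}\label{sup:count}

\subsection{Two Types of Expansion}

Consider expansions with $\delta_\ell\ge\delta$, and put $\kappa=\delta/20000$. Let
$G_\ell$ denote the selected slack at expansion $\ell$. Write
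\[
z_\ell=\Pi v_\ell,\qquad x_\ell=v_\ell-z_\ell,\qquad \cV_\ell=\cU_\ell\cap\cH^\perp,\qquad
\Omega_\ell=(\nu_\ell+\delta_\ell)I-T_\ell .
\]
Then $z_\ell\in\cV_{\ell+1}$. Let $A_\ell$ and $B_\ell$ be the compressions of
$\Omega_\ell$ and $T_\ell$ to $\cH^\perp$. Since $\Pi C_{k,i}=0$, we have
$\Pi\Omega_\ell=\Pi(G_\ell+\delta_\ell I)$. Consequently,
\begin{equation}\label{eq:structure}
\Pi\Omega_\ell v_\ell=0,\qquad A_\ell\succeq0,\qquad
z^HA_\ell z\ge\delta\|z\|^2\quad(z\in\cV_\ell).
\end{equation}
Put $\beta_\ell=\lambda_{\max}(B_\ell)$ and $g_\ell=\lambda_{\min}(A_\ell)\ge0$. Thus
$\nu_\ell+\delta_\ell=\beta_\ell+g_\ell$.

An expansion is \emph{regular} if $\dist_{A_\ell}^2(z_\ell,\cV_\ell)\ge\delta/16$, and
\emph{exceptional} otherwise.

\begin{supplemma}[Exceptional expansions]\label{lem:exc}
Two exceptional expansions $\ell<\ell'$ satisfy $\|B_\ell-B_{\ell'}\|>\delta/3$.
\end{supplemma}
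\begin{IEEEproof}
Choose $z\in\cV_\ell$ so that $w=z_\ell-z$ has $w^HA_\ell w<\delta/16$. The vector
$u=v_\ell-w$ belongs to $\cU_\ell$. Since $(G_\ell+\delta_\ell I)v_\ell=0$,
\[
\delta\|u\|^2\le u^H(G_\ell+\delta_\ell I)u=w^HA_\ell w<\delta/16 .
\]
Hence $\|w\|>3/4$. The unit vector $\hat w=w/\|w\|\in\cV_{\ell+1}$ satisfies
$\hat w^HA_\ell\hat w<\delta/9$. It follows that $g_\ell<\delta/9$ and
$\hat w^HB_\ell\hat w>\beta_\ell-\delta/9$. The same argument gives
$g_{\ell'}<\delta/9$. Since $\hat w\in\cV_{\ell'}$, \eqref{eq:structure} implies
$\hat w^HB_{\ell'}\hat w<\beta_{\ell'}-8\delta/9$. Subtracting and using
$|\beta_\ell-\beta_{\ell'}|\le\|B_\ell-B_{\ell'}\|$ gives
$2\|B_\ell-B_{\ell'}\|>7\delta/9$.
\end{IEEEproof}

Regular expansions are counted by a potential. A \emph{model} consists of an
operator $\bar A\succ0$ on $\cH^\perp$, a finite-dimensional complex space $\cX$ with
a positive definite Hermitian form $D$, and a linear map $\Gamma:\cX\to\cH^\perp$.
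For $\cV\subseteq\cH^\perp$, define
\[
R_\cV(x)=\dist_{\bar A}^2(\Gamma x,\cV),\qquad
\Phi(\cV)=\log\frac{\det(D+R_\cV/\kappa)}{\det D}.
\]
The form $R_\cV$ is Hermitian and PSD. The potential $\Phi$ is nonnegative and does
not increase when $\cV$ grows.

\begin{supplemma}[Potential decrease]\label{lem:pot}
Let expansion $\ell$ be regular and $A_\ell\preceq3\bar A$. Suppose some $x\in\cX$
has $D(x)\le25$ and $\|\Gamma x-z_\ell\|_{\bar A}\le6\sqrt\kappa$. Then
$\Phi(\cV_{\ell+1})\le\Phi(\cV_\ell)-1$.
\end{supplemma}
\begin{IEEEproof}
Regularity gives $\dist_{\bar A}(z_\ell,\cV_\ell)\ge\sqrt{\delta/48}>20\sqrt\kappa$.
Thus $R_{\cV_\ell}(x)\ge196\kappa$, whereas $R_{\cV_{\ell+1}}(x)\le36\kappa$. The form
$D+R_{\cV_\ell}/\kappa$ dominates $D+R_{\cV_{\ell+1}}/\kappa$, and their ratio at $x$ is
at least $196/61>3$. All generalized eigenvalues of this pair are therefore at
least one, and one exceeds three.
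\end{IEEEproof}

\subsection{Proof of Lemma~\ref{lem:count}(a)}

By Lemma~\ref{lem:exc}, at most one expansion in $\cE$ is exceptional. Assign a
regular expansion to class $r\ge1$ if $2^{r-1}\kappa\le g_\ell+\kappa<2^r\kappa$. For
this class, use the model
\[
\bar A=(\beta_j+2^r\kappa)I-B_j,\qquad \cX=\sum_{i=1}^m\bar A^{-i}\Pi T_j\cH,\qquad
\Gamma x=x,\qquad D(x)=\frac{\|x\|_{\bar A}^2}{a_r\kappa},
\]
where $a_r=2^{2-r}(\Lambda/\kappa)^2\le2^{2m-r}$. Then $\dim\cX\le Km$ and
$\Phi\le Km\log(1+a_r)$.

For $\ell$ in this class, let $\tilde\Omega=(\beta_j+g_\ell+\kappa)I-T_j$, with
compression $\tilde A$ to $\cH^\perp$. We have $\tilde A=\bar A-\theta I$ with
$0<\theta\le2^{r-1}\kappa$. Hence
\[
\bar A/2\preceq\tilde A\preceq\bar A,\qquad \tilde A\succeq2^{r-1}\kappa I,\qquad
\|\tilde\Omega-\Omega_\ell\|\le3\kappa,\qquad
A_\ell\preceq\tilde A+\kappa I\preceq2\bar A .
\]
Put $\tilde z=\tilde A^{-1}\Pi T_jx_\ell$. By~\eqref{eq:structure},
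$\tilde A(z_\ell-\tilde z)=\Pi(\tilde\Omega-\Omega_\ell)v_\ell$. It follows that
\[
\|z_\ell-\tilde z\|_{\bar A}^2\le18\kappa,\qquad \|\tilde z\|_{\bar A}^2\le a_r\kappa .
\]
Truncating the Neumann series gives
\[
x:=\bigl(I-(\theta\bar A^{-1})^m\bigr)\tilde z
=\sum_{i=0}^{m-1}\theta^i\bar A^{-i-1}\Pi T_jx_\ell\in\cX .
\]
Since $0\preceq\theta\bar A^{-1}\preceq I/2$, we have $D(x)\le1$ and
$\|x-\tilde z\|_{\bar A}\le2^{-m}\sqrt{a_r\kappa}\le\sqrt\kappa$.
Lemma~\ref{lem:pot} applies because $\sqrt{18}+1<6$. The class therefore contains
at most $Km\log(1+a_r)$ expansions. Finally, $\Lambda\ge\delta$ by the last step in
the proof of $\delta\le\|T\|$, so $m\ge1$ and
\[
\sum_{r\ge1}\log(1+2^{2m-r})\le m(2m+1)\log2+1\le4m^2 .
\]

\subsection{Proof of Lemma~\ref{lem:count}(b)}

By Lemma~\ref{lem:exc}, at most $1+9V/\delta^2\le1+V/\kappa^2$ expansions are
exceptional. Assign a regular expansion to class $r\ge1$ if
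$(r-1)^2\kappa\le g_\ell<r^2\kappa$. Fix $r$ and process this class in increasing
order. Its first member is the initial \emph{reference} $j$. Whenever a member
$\ell$ has $\|T_\ell-T_j\|>r\kappa$, it becomes the new reference before being
processed.

For reference $j$, let $\bar\Omega=(\beta_j+r^2\kappa)I-T_j$, with compression
$\bar A\succeq r^2\kappa I$ to $\cH^\perp$. Use the model
\[
\cX=\cH,\qquad \Gamma=\bar A^{-1}\Pi T_j,\qquad D(x)=\|x+\Gamma x\|^2 .
\]
Since $\|\Gamma x\|_{\bar A}^2\le\Lambda^2D(x)/(r^2\kappa)$, the initial potential is
at most $K\log(1+\Lambda^2/(r\kappa)^2)$.

The following perturbation bound is used twice. Suppose $\Pi\Omega v=0$ and
$\|\Omega-\bar\Omega\|\le yr\kappa$, and put $x=v-\Pi v$. Then
$\bar A(\Pi v-\Gamma x)=\Pi(\bar\Omega-\Omega)v$, so
\begin{equation}\label{eq:perturb}
\|\Pi v-\Gamma x\|\le y\|v\|,\qquad
\|\Pi v-\Gamma x\|_{\bar A}\le y\sqrt\kappa\,\|v\| .
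\end{equation}

First, let $\ell$ be processed under reference $j$. Then
\[
\|\Omega_\ell-\bar\Omega\|\le r\kappa+(2r-1)\kappa+r\kappa\le4r\kappa,\qquad
A_\ell\preceq\bar A+2r\kappa I\preceq3\bar A .
\]
Equation~\eqref{eq:perturb} with $y=4$ gives $D(x_\ell)\le25$ and
$\|z_\ell-\Gamma x_\ell\|_{\bar A}\le4\sqrt\kappa$. By Lemma~\ref{lem:pot}, the
potential decreases by at least one.

Second, let the reference change from $j$ to $j'$, and mark the new model by
primes. Put $y=2\|T_{j'}-T_j\|/(r\kappa)>2$. Then
$\|\bar\Omega'-\bar\Omega\|\le yr\kappa$ and $\bar A'\preceq(1+y)\bar A$. For
$x\in\cH$, we have $\Pi\bar\Omega(x+\Gamma x)=0$. Applying~\eqref{eq:perturb} to this
vector in the new model, and then interchanging the models, gives
\[
(1+y)^{-2}D\preceq D'\preceq(1+y)^2D,\qquad
R_\cV'\preceq2(1+y)R_\cV+2y^2\kappa D .
\]
Thus $D'+R_\cV'/\kappa\preceq3(1+y)^2(D+R_\cV/\kappa)$, and
\[
\Phi'(\cV)-\Phi(\cV)\le K\log\bigl(3(1+y)^4\bigr)\le2Ky^2
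=\frac{8K\|T_{j'}-T_j\|^2}{r^2\kappa^2}.
\]

The references form a sequence covered by the hypothesis. Expansions outside the
class cannot increase the potential, which remains nonnegative. The size of
class $r$ is therefore at most
\[
K\log\Bigl(1+\frac{\Lambda^2}{r^2\kappa^2}\Bigr)+\frac{8KV}{r^2\kappa^2}.
\]
Sum over $r$, using $\sum_r\log(1+a^2/r^2)\le\int_0^\infty\log(1+a^2/u^2)\,du=\pi a$
and $\sum_r8/r^2<14$. Adding the exceptional expansions completes the proof.

\subsection{Proof of Proposition~\ref{prop:free}}

Inequalities~\eqref{eq:minpower}, \eqref{eq:comp}, and~\eqref{eq:trigger} give
\[
(1-\rho)\nu_\ell\le\nu_\ell-\mathbf1^T\mu_\ell\le4p_\ell<8\delta_\ell/\eps .
\]
Divide $(G_\ell,T_\ell,\nu_\ell,\delta_\ell)$ by $\nu_\ell+\delta_\ell$. This preserves all
relations used in Lemmas~\ref{lem:exc} and~\ref{lem:pot}. After scaling,
\[
\delta_\ell\ge\delta:=\eps(1-\rho)/9,\qquad A_\ell=I-B_\ell,\qquad0\preceq B_\ell\preceq I .
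\]
The matrices $B_\ell$ lie in the unit ball of a real normed space of dimension at
most $d_J$. A maximal $\kappa$-separated subset has at most $(3/\kappa)^{d_J}$
members. Group the expansions according to a member $\bar B$ within distance
$\kappa$. Each group contains at most one exceptional expansion.

For one group, use the model
\[
\bar A=(1+\kappa)I-\bar B,\qquad
\cX=\spn\{\Pi Tx:\ T\in\operatorname{range}(\cJ^*),\ x\in\cH\},\qquad
\Gamma=\bar A^{-1},\qquad D(x)=\|x\|^2 .
\]
Here $\dim\cX\le Kd_J$ and $\bar A\succeq\kappa I$, so
$\Phi\le Kd_J\log(1+\kappa^{-2})$. By~\eqref{eq:structure}, the vector
$x=A_\ell z_\ell=\Pi T_\ell x_\ell$ belongs to $\cX$, and $D(x)\le1$. Moreover,
$0\preceq\bar A-A_\ell\preceq2\kappa I$, which gives
$\|\Gamma x-z_\ell\|_{\bar A}\le2\sqrt\kappa$. By Lemma~\ref{lem:pot}, the total count
is at most
\[
(3/\kappa)^{d_J}\bigl(1+Kd_J\log(1+\kappa^{-2})\bigr)\le K(6/\kappa)^{d_J+1}.
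\]

\section{Construction of the Worst-Case Instances}\label{sup:tight}

\subsection{Proof of Theorem~\ref{thm:tight}(i)}

The construction starts from the standard least-norm problem on a simplex, which
requires its vertices one at a time~\cite{Jaggi}. After every third vertex, each
user is made to request a direction of negligible value.

\emph{Instance.} Take an orthonormal basis consisting of $e_k$, $a_i$, and $b_{kj}$,
where $k\le K$, $i\le3n$, and $j\le n$. For small $\alpha,\xi>0$, set
$h_k=e_k/\alpha$ and $\gamma_k=1$. Then $\rho=K\alpha^2$. Let $W$ be diagonal in this
basis, with entry $6$ on $e_k$, entry $\xi i$ on $a_i$, and entry $\chi_j=2/(3j-2)$
on $b_{kj}$. Let $\varphi_j\in\mathbb R^{3n}$ have entries $(1,-2,1)$ in positions
$3j-2,3j-1,3j$ and zeros elsewhere. Define
\[
\cA(Q)=(a_i^HQa_i)_{i\le3n}+4\sum_{k,j}\Re(b_{kj}^HQe_k)\,\varphi_j,\qquad
J(Q)=(1+\tr Q)I+\begin{bmatrix}-\tr(WQ)/100&\cA(Q)^T/10\\ \cA(Q)/10&0\end{bmatrix}.
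\]
The first parameter is the only parameter of interest. For a unit vector $v$, the
Cauchy--Schwarz inequality gives $\|\cA(vv^H)\|\le2\sqrt6<5$. Also
$0\preceq W\preceq6I$. Hence $0\prec\cJ(vv^H)\preceq2I$, and $\omega=2$ is valid.

At $\tr Q=1$, write $y=\cA(Q)$. Then $1/f=2-\tr(WQ)/100-\|y\|^2/200$, so $f\ge1/2$.
Differentiation of $f$ shows that $T_Q$ equals a multiple of $I$ minus
\begin{equation}\label{eq:gradient}
\frac{f^2}{100}\bigl(W+\cA^*(y)\bigr),\qquad\text{where}\quad
\cA^*(y)=\sum_iy_ia_ia_i^H+2\sum_{k,j}(\varphi_j^Ty)(e_kb_{kj}^H+b_{kj}e_k^H).
\end{equation}
At $Q=I/N_t$, we have $y=\mathbf1/N_t$. For $\xi<1/N_t$, the Fisher initializer
therefore selects $a_1$.

\emph{States.} Let $1\le t\le3n$ and $j=\lceil t/3\rceil$. A state $(t,\cK)$ is the
span of all $e_k$, the vectors $a_1,\ldots,a_t$, all $b_{kj'}$ with $j'<j$, and the
$b_{kj}$ with $k\in\cK$. The set $\cK$ must contain all users unless $t=3j-2$. The
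initial state is $(1,\emptyset)$.

For real unknowns $\theta$ and $x$, put $\psi=-4|\cK|\alpha^2x\varphi_j$ and consider
the design
\[
w_k=\begin{cases}\alpha(e_k-xb_{kj}),&k\in\cK,\\ \alpha e_k,&k\notin\cK,\end{cases}
\qquad Q_s=\sum_{i\le t}(\theta-\xi i-\psi_i)a_ia_i^H .
\]
Every SINR constraint holds with equality. Moreover, $y_i=\theta-\xi i$ for $i\le t$
and $y_i=\psi_i$ for $i>t$. In particular, $\varphi_{j'}^Ty=0$ for all $j'\ne j$.
The unknowns are determined by
\begin{equation}\label{eq:two}
\tr Q=1,\qquad(\chi_j-\theta)x=2\varphi_j^Ty .
\end{equation}
At $\alpha=\xi=0$, the first equation is $t\theta=1$. The right-hand side of the
second is $2\theta$, $-2\theta$, or $0$ for $t=3j-2$, $3j-1$, or $3j$, respectively.
The Jacobian in $(\theta,x)$ is triangular, with diagonal entries $t$ and
$\chi_j-1/t\ge1/t$. The implicit function theorem gives a solution that is
continuous near $(\alpha,\xi)=(0,0)$. In the limit, $\theta=1/t$, $|x|\le2$, and
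$(\chi_j-\theta)x^2\le4$.

There are finitely many states. All strict inequalities at the limit therefore
persist for sufficiently small parameters. In particular, $Q_s\succeq0$. Choose
$\xi$ first and then $\alpha$, so that also $\|\psi\|_\infty<\xi/2$ and $\rho\le1/2$.

\emph{Optimal multipliers.} Define
\[
m_k=\begin{cases}6-\theta-(\chi_j-\theta)x^2,&k\in\cK,\\ 6-\theta,&k\notin\cK.\end{cases}
\]
These numbers are at least one in the limit. Take $\Xi=X$, $Y_J=XX^T$, $Y_Z=1$, and
$\mu_k=\alpha^2f^2m_k/100$. By~\eqref{eq:gradient}, $\nu$ can be chosen so that
$G_i=(f^2/100)\widehat G_i$, where
\[
\widehat G_i=W+\cA^*(y)-\theta I+\sum_{k\ne i}m_ke_ke_k^H-m_ie_ie_i^H
\]
and the last term is absent for $i=s$. The diagonal entry at $a_1$ vanishes, so
$\nu=a_1^HTa_1\ge0$.

Each $\widehat G_i$ is diagonal except for one $2\times2$ block on $(e_k,b_{kj})$ for
every user $k$. In $\widehat G_k$, the block of user $k$ is
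\begin{equation}\label{eq:blocks}
(\chi_j-\theta)\begin{bmatrix}x^2&x\\x&1\end{bmatrix}\quad(k\in\cK),\qquad
(\chi_j-\theta)\begin{bmatrix}0&x\\x&1\end{bmatrix}\quad(k\notin\cK).
\end{equation}
In the other slacks, its upper-left entry is larger by $2m_k$. The diagonal entry
at $a_i$ is zero for $i\le t$ and equals $\psi_i+\xi i-\theta$ for $i>t$. For
$j'\ne j$, the entry at $b_{kj'}$ is $\chi_{j'}-\theta$, which is positive if $j'<j$.

All slacks are thus PSD on the state, and $\tr(G_iQ_i)=0$. By~\eqref{eq:identity},
the gap is zero. By Theorem~\ref{thm:stable}(i), every exact solve returns this
triple.

\emph{Selected directions.} Suppose first that some user is missing from $\cK$, so
that $t=3j-2$. The second block in~\eqref{eq:blocks} tends to
$t^{-1}\bigl[\begin{smallmatrix}0&2\\2&1\end{smallmatrix}\bigr]$. Its least eigenvalue
$(1-\sqrt{17})/(2t)$ is below $-1/t$ and increases strictly with the upper-left
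entry. The diagonal entries outside these blocks have limits at least $-1/t$.
The most negative eigenvalue therefore occurs only in the slacks $\widehat G_k$
with $k\notin\cK$, and it is simple in each. Its eigenvector lies in
$\spn\{e_k,b_{kj}\}$ and has a nonzero second coordinate. The next state is
$(t,\cK\cup\{k\})$.

Suppose next that $\cK$ contains all users and $t<3n$. All $2\times2$ blocks are
then PSD. Since $\|\psi\|_\infty<\xi/2$ and $\chi_{j'}\ge\chi_n>0$, the least
eigenvalue of every slack is simple, with eigenvector $a_{t+1}$. The next state
has index $t+1$. Its user set is empty if $t=3j$, and complete otherwise.

In both cases, the selected eigenvalue of $\widehat G_i$ is below $-1/(2t)$. Hence
\[
\frac\delta f>\frac f{200t}\ge\frac1{400t}\ge\frac1{1200n}\ge\eps .
\]
The run continues until the entire space is reached, which takes
$N_t-K-1=(K+3)n-1$ expansions.

In the last state, replace $Q_s$ by a rank-one matrix on $\spn\{a_i\}$ with the same
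diagonal. This changes neither $J$ nor any constraint, and gives an optimal
covariance of rank at most $K+1$. Finally, the total covariance in every state
with $t=1$ tends to $a_1a_1^H$ as $(\alpha,\xi)\to(0,0)$. The decrease over the first
$K$ expansions therefore tends to zero.

\subsection{Proof of Theorem~\ref{thm:tight}(ii)}

Take an orthonormal basis $e,a_1,\ldots,a_{N_t-1}$, and set $h_1=\sqrt2\,e$ and
$\gamma_1=1$. Then $\rho=1/2$. Define
\[
\cA(Q)=(a_i^HQa_i)_i,\qquad
J(Q)=(1+\tr Q)I+\begin{bmatrix}0&\cA(Q)^T\\ \cA(Q)&0\end{bmatrix},
\]
with the first parameter of interest. For unit $v$, we have
$0\preceq\cJ(vv^H)\preceq2I$, so $\omega=2$ is valid.

On $\spn\{e,a_1,\ldots,a_{i-1}\}$, let the solver return $Q_1=ee^H$ and $Q_s=0$, with
$F=1/2$. Let $\Xi$ have first entry $1/2$, entry $\eps/2$ at the $i$th nuisance
parameter, and zeros elsewhere. Take $Y_J=\Xi\Xi^T$, $Y_Z=1$, $\mu=0$, and
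$\nu=\|\Xi\|^2$. Both slacks equal $-(\eps/2)a_ia_i^H$, so the triple is feasible on
the current subspace. Its value is $d=(1-\eps^2)/2$. Consequently,
\[
\frac{F-d}F=\eps^2\le\ein,\qquad\frac{F-d+\delta}F=\eps^2+\eps>\eps .
\]
The direction $a_i$ is appended. This can be repeated for $i=1,\ldots,N_t-1$.

\end{document}
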